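# THE MCD AND MVE AT HIGH-DIMENSIONAL NORMAL SAMPLES: LIMIT LAWS AND CHAOS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $x_1,\ldots,x_n$ be independent observations from the $p$-variate normal distribution $N(\theta,\Sigma)$, and let $h<n$. Rousseeuw (1985) introduced two affine equivariant estimators of $\theta$ with a high breakdown point. The MCD is the mean of the $h$ observations whose covariance matrix has the smallest determinant. The MVE is the center of the smallest ellipsoid that covers $h$ observations. In both cases we call these $h$ observations the selected subset. Ties are resolved by the lexicographic order of the index sets.

For $p=1$ he showed that the MCD is asymptotically normal, whereas the MVE converges only like $n^{-1/3}$. He left the multivariate case open. It was settled for fixed $p$ by Davies (1992) for the MVE, and by Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2012) for the MCD. There the MCD behaves like an average of its influence function (see also Croux and Haesbroeck 1999). Limit theory with $p$ proportional to $n$ is available for M-estimators (El Karoui et al. 2013; Couillet, Pascal and Silverstein 2015), but those methods rely on well-behaved estimating equations and do not apply to a search over subsets.

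In this paper $n\to\infty$, and throughout

$$h/n\to a\in[\tfrac12,1),\qquad p/h\to\gamma\in[0,1),\qquad (\log n)^6/p\to0. \tag{1.1}$$

Put $|y|_\Sigma^2=y^t\Sigma^{-1}y$. We prove three results.

(i) The MCD estimator $T$ satisfies

$$\frac hp\,|T-\theta|_\Sigma^2\xrightarrow{P}1\qquad\text{and}\qquad L_n:=\frac{\sqrt h\;v^t(T-\theta)}{(v^t\Sigma v)^{1/2}}\xrightarrow{\text{weak}}N(0,1) \tag{1.2}$$

for any nonrandom vectors $v=v_n\ne0$. Its asymptotic efficiency is therefore $a$. When $\gamma>0$ the same holds for the MVE, whose efficiency in fixed dimension is zero (Theorems 3.1 and 4.4).

(ii) When $\gamma=0$, the MCD is asymptotically linear (Theorem 3.1).

(iii) When $\gamma>0$, both estimators are *chaotic*. Replace a fraction $t>0$ of the observations by new ones from the same distribution. Then at least a fraction $\rho-o_P(1)$ of the selected subset is dropped, and the estimate moves by at least $\sqrt{2\rho}-o_P(1)$ times its own error. The constant $\rho=\rho(a,\gamma)>0$ does not depend on $t$, however small $t$ is (Theorem 5.4).

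Under (1.1), the MCD thus has a linear expansion if and only if $p/n\to0$, although its limit law is the same in both regimes. When $\gamma>0$, a fixed share of the variance is not explained by interactions among any bounded number of observations. Hettmansperger and Sheather (1992) showed that a high-breakdown estimator can be unstable at a particular data set. By (iii), instability is the rule at clean normal samples once $p$ is proportional to $n$.

All results concern the location estimators without reweighting, at the normal model. The MVE is not treated for $\gamma=0$.

## 2. THE DETERMINANT CRITERION

By affine equivariance we may take $\theta=0$ and $\Sigma=I$. The data are then the rows $z_i$ of an $N\times p$ matrix $Z$ with independent standard normal entries. Here $N=n$, except that $n\le N\le2n$ when two samples are compared. The letter $H$ stands for a set of $h$ row indices, and $Z_H$ for the corresponding submatrix. Put

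$$b(H)=\sum_{i\in H}z_i,\qquad U_H=Z_H^tZ_H,\qquad W_H=U_H-b(H)b(H)^t/h,$$

$$F(H)=\log\det U_H,\qquad G(H)=\log\det W_H .$$

The MCD minimizes $G$. We mostly work with $F$, because it does not change when rows of $Z$ change sign.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and "whp" for "with probability tending to one". The positive constants $c$ and $C$ depend only on $a$ and $\gamma$.

If $k\ge p+4$ and $x\ge1$, the smallest singular value of a standard normal $k\times p$ matrix is below $(k-p+1)/(ex\sqrt k)$ with probability at most $x^{-(k-p+1)}$ (Halko, Martinsson and Tropp 2011, Proposition 10.4). Apply this with $k=h-1$ and sum over the at most $4^n$ subsets. Together with standard bounds on $\|Z\|$ and on chi-square tails, this shows that whp

$$\|Z\|\le C\sqrt n,\qquad \max_i\big||z_i|^2/p-1\big|=o(1),\qquad U_H\ge W_H\ge cnI\ \text{ for all }H. \tag{2.1}$$

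It also shows that $\|Z\|/\sqrt n$ and $\max_Hn\|W_H^{-1}\|$ have bounded moments of every fixed order. On the event (2.1),

$$0\le F(H)-G(H)=\log\big(1+b(H)^tW_H^{-1}b(H)/h\big)\le C|b(H)|^2/n^2\le C_0 \tag{2.2}$$

for all $H$ and a constant $C_0$. For $N=n$ we shall study the nearly optimal subsets and their Gaussian width,

$$\mathcal N(\eta)=\{H;\ F(H)\le\min F+\eta\},\qquad w(\eta)=E_g\max_{H\in\mathcal N(\eta)}\sum_{i\in H}g_i ,$$

where the $g_i$ are standard normal variables, independent of each other and of $Z$.

We use Gaussian concentration, Sudakov's minoration, and the inequalities of Slepian, Sudakov–Fernique and Hanson–Wright (see Vershynin 2018). We also use the following bound of Chatterjee (2005). If two Gaussian vectors of length $M$ have the same mean, and their mean squared increments differ by at most $\Delta$, then their expected maxima differ by at most $(\Delta\log M)^{1/2}$. Finally, a standard normal vector $y$ satisfies

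$$E\exp s(y^tBy-\operatorname{tr}B)\le\exp(2s^2\|B\|_F^2)\qquad\text{if }|s|\,\|B\|\le\tfrac14 . \tag{2.3}$$

Let $y_1,\ldots,y_p$ be the columns of $Z$. For $0\le k<p$, let $Q_k(H)$ be the orthogonal projection onto the vectors of $\mathbb R^N$ that vanish outside $H$ and are orthogonal to $y_1,\ldots,y_k$. Its rank is $h_k=h-k\ge cn$. Put

$$D_k(H)=y_{k+1}^tQ_k(H)\,y_{k+1}/h_k-1,\qquad \Lambda=\sum_{k<p}\log h_k .$$

**Proposition 2.1** Whp, $|F(H)-\Lambda-\sum_{k<p}D_k(H)|\le C$ for all $H$.

**Proof** Gram–Schmidt orthogonalization gives $F=\Lambda+\sum D_k-\sum\psi(D_k)$, where $\psi(x)=x-\log(1+x)\ge0$. For fixed $H$ the variables $h_k(1+D_k)$ are independent and $\chi^2_{h_k}$ distributed, so $1+D_k$ has a density proportional to $x^{-1}\exp(-h_k\psi(x-1)/2)$. Moreover,

$$\int_0^\infty x^{-1}e^{-s\psi(x-1)}dx=e^s\Gamma(s)s^{-s}\sim(2\pi/s)^{1/2}.$$

Hence $E\exp(h_k\psi(D_k)/4)\le C$, and $P(\sum\psi(D_k)>x)\le C^pe^{-cnx}$. For a large constant $x$ this can be summed over all $H$. □

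**Remark 1** The law of $T$ is invariant under orthogonal transformations, so the direction of $T$ is uniform and independent of $|T|$. As $p\to\infty$, the first half of (1.2) therefore implies the second. The same argument turns every bound on a norm below into a bound on linear combinations.

## 3. MODERATE DIMENSIONS

When $p/n\to0$, the MCD turns out to be equivalent to a skipped mean that knows the true parameters. Let $\chi^2_{p,h/n}$ be the $h/n$ quantile of the $\chi^2_p$ distribution.

**Theorem 3.1** Assume (1.1) with $\gamma=0$. Then the MCD satisfies (1.2), and

$$T-\theta=\frac1h\sum_{i=1}^n(x_i-\theta)\,1\{|x_i-\theta|_\Sigma^2\le\chi^2_{p,h/n}\}+R_n,\qquad |R_n|_\Sigma^2=o_P(p/n).$$

**Proof** Let $H_0$ index the $h$ rows of smallest norm, and put $\Delta(H)=b(H)-b(H_0)$. The main task is to show that $|\Delta(\hat H)|^2=o_P(np)$ for the selected subset $\hat H$.

*Step 1: nearly optimal subsets are close to $H_0$.* Let $I_H$ be the coordinate projection on $H$. The matrix $Q_k(H)/h_k-I_H/h$ has trace zero, norm at most $C/n$, and squared Frobenius norm $k/(hh_k)$. Apply (2.3) to the successive columns with $s=\pm c\min(n,n^{3/2}/p)$, and sum over $H$. With Proposition 2.1 this gives, uniformly in $H$,

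$$F(H)=\Lambda+\frac1h\sum_{i\in H}(|z_i|^2-p)+O_P(1+p/\sqrt n).$$

The remainder is $o_P(\sqrt p)$. Put $\xi_i=(|z_i|^2-p)/\sqrt{2p}$, and let $\xi^*$ be the $h$-th smallest of these. It follows that, uniformly over $H\in\mathcal N(2C_0)$,

$$\sum_{i\in H\triangle H_0}|\xi_i-\xi^*|=\sum_{i\in H}\xi_i-\sum_{i\in H_0}\xi_i=o_P(n).$$

The empirical distribution of the $\xi_i$ tends to $N(0,1)$, which has no atoms. Hence there are $\varepsilon_n\to0$ such that whp all $H\in\mathcal N(2C_0)$ satisfy $|H\triangle H_0|\le\varepsilon_nn$.

Let $\mathcal E$ be the event on which this holds, together with $\|Z\|\le C\sqrt n$, $\min|z_i|^2\ge p/2$, and

$$\|Z_S\|^2\le C\big(p+|S|\log(en/|S|)\big)\quad\text{for all nonempty sets }S\text{ of rows}. \tag{3.1}$$

By Gaussian concentration and a union bound, $\mathcal E$ holds whp. It is invariant under sign changes of the rows.

*Step 2: the width.* Let $Z'$ be an independent copy of $Z$, with matrices $U'_H$. Let $F_t$ be the criterion for $\sqrt{1-t}\,Z+\sqrt t\,Z'$. By concavity of $\log\det$,

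$$F_t(H)\le F(H)+2\sqrt{t(1-t)}\,\Xi(H)+t\,(\operatorname{tr}U_H^{-1}U'_H-p), \tag{3.2}$$

where $\Xi(H)=\operatorname{tr}(U_H^{-1}Z_H^tZ'_H)$. With $S=U_H/h$ and $S'=U'_H/h$, the last bracket is at most

$$\operatorname{tr}(S'-S)+\|S^{-1}\|\,\|S-I\|_F\,(\|S-I\|_F+\|S'-I\|_F).$$

The maximum over $H$ of the first term has mean at most $C\sqrt p$.

For the second term, let $d(H)$ be the Euclidean distance from the vector of singular values of $Z_H$ to $(\sqrt h,\ldots,\sqrt h)$. It is a 1-Lipschitz function of $Z$, and $Ed(H)^2\le E\|U_H-hI\|_F^2/h=p(p+1)$. By concentration, $\max_Hd(H)/(p+\sqrt n)$ has bounded moments. Also $\|S-I\|_F\le(\|Z\|+\sqrt h)\,d(H)/h$. Hölder's inequality now yields

$$E\max_H(\operatorname{tr}U_H^{-1}U'_H-p)\le B:=C(\sqrt p+p^2/n).$$

We have $E\min F_t=E\min F$, and given $Z$ the field $\Xi$ is centered Gaussian. Minimize (3.2) over $\mathcal N(\eta)$, with $\eta\le2C_0$ and $t=\eta/B$, and take expectations. This gives

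$$E\max_{H\in\mathcal N(\eta)}\Xi(H)\le C\sqrt{\eta B}.$$

On $\mathcal E$, each index in $H\triangle H'$ contributes at least $cp/n^2$ to the conditional variance of $\Xi(H)-\Xi(H')$. By the Sudakov–Fernique inequality,

$$E[1_{\mathcal E}\,w(\eta)]\le Cn\sqrt\eta\,\delta_n,\qquad \delta_n=(p^{-1/2}+p/n)^{1/2}. \tag{3.3}$$

*Step 3: random signs.* Write $z_i=s_i\tilde z_i$, where $\tilde Z$ is standard normal and the $s_i$ are independent random signs. Condition on $\tilde Z$ and assume $\mathcal E$. This fixes $H_0$ and all $\mathcal N(\eta)$.

Put $\ell^2=C\log(en/p)$ with $C$ large, and let $[x]$ denote $x$ truncated to $[-\ell,\ell]$. By (3.1), for each unit vector $v$ fewer than $p$ of the numbers $v^t\tilde z_i$ exceed $\ell$ in absolute value. Using (3.1) again, their absolute values add up to at most $Cp\ell$. With $\sigma_i(H)=1_H(i)-1_{H_0}(i)$ we obtain

$$|\Delta(H)|\le Cp\ell+\sup_{|v|=1}\sum_is_i\,\sigma_i(H)\,[v^t\tilde z_i].$$

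In the expected supremum over $v$ and $H\in\mathcal N(\eta)$, the signs may be replaced by standard normal variables at the cost of a factor $\sqrt{\pi/2}$. The coefficient vectors belonging to $(H,v)$ and $(H',v')$ are at a distance of at most

$$\|Z_{H\triangle H_0}\|\,|v-v'|+\ell\,|H\triangle H'|^{1/2},$$

and $\|Z_{H\triangle H_0}\|=o(\sqrt n)$ uniformly by (3.1). The Sudakov–Fernique inequality therefore bounds the expected supremum by $o(\sqrt{np})+C\ell w(\eta)$. Since $p\ell=o(\sqrt{np})$, it follows from (3.3) that

$$E\Big[1_{\mathcal E}\max_{H\in\mathcal N(\eta)}|\Delta(H)|\Big]\le o(\sqrt{np})+C\ell\delta_nn\sqrt\eta ,$$

where the first term does not depend on $\eta$.

Divide by $n\sqrt\eta$ and sum over the values $\eta=2^jp/n\le2C_0$, $j\ge0$, of which there are at most $C\ell^2$. The sum is $o(1)+C\ell^3\delta_n$, and this tends to zero by (1.1). Hence, uniformly over $H\in\mathcal N(C_0)$,

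$$|\Delta(H)|^2\le o_P(1)\,\big(n^2(F(H)-\min F)+np\big). \tag{3.4}$$

*Step 4: conclusion.* Given the norms $|z_i|$, the directions of the rows are independent and uniform. So $|b(H_0)|^2$ has conditional mean $hp(1+o_P(1))$ and conditional variance $O_P(h^2p)$. Hence $|b(H_0)|^2/(hp)\to1$ in probability.

Since $\hat H$ minimizes $G$, (2.2) shows that whp

$$F(\hat H)-\min F\le C|b(\hat H)|^2/n^2\le C_0 .$$

Inserting this in (3.4) gives $|\Delta(\hat H)|^2\le o_P(1)(|\Delta(\hat H)|^2+np)$. Thus $|\Delta(\hat H)|^2=o_P(np)$, and (1.2) follows.

Finally, $H_0$ differs from $\{i;\ |z_i|^2\le\chi^2_{p,h/n}\}$ in $O_P(\sqrt n)$ indices, which are determined by the norms. Their rows have a sum of squared norm $O_P(p\sqrt n)=o_P(np)$. □

## 4. PROPORTIONAL DIMENSIONS

From now on $\gamma>0$. The criterion is then no longer close to a sum over the observations, and we compare it with a Gaussian field instead. Put

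$$\kappa=\frac{\gamma}{\gamma+4a(1-\gamma)},\qquad \zeta(r)=-2\log(1-\kappa r),\qquad R(H,H')=1-\frac{2|H\triangle H'|}n .$$

With $q=|H\cap H'|/h$ one finds $\zeta(R)=\text{const}-2\log(1-\gamma_nq)$, where $\gamma_n\to\gamma$. Apart from the constant, this is a power series in the inner product $q$ with positive coefficients. So there is a centered Gaussian field $Y$ with

$$E\,Y(H)Y(H')=n\zeta(R(H,H'))+\text{const}. \tag{4.1}$$

Changing the constant amounts to adding one normal variable to all values of $Y$. This affects none of the expectations below, and we ignore it.

Covariances of this type are known for overlapping Wishart matrices (Dumitriu and Paquette 2018). We need a comparison that holds for a maximum over exponentially many subsets. It is obtained by replacing one term at a time, as in universality proofs for spin glasses (Carmona and Hu 2006). Here the terms are the $D_k$.

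**Proposition 4.1** Let $g$ be a nonrandom function of the pairs $(H^1,H^2)$, with values in $\mathbb R\cup\{-\infty\}$ and not identically $-\infty$. Then, uniformly in $g$,

$$\max\{g+2\Lambda-F(H^1)-F(H^2)\}=E\max\Big\{g+\frac{Y(H^1)+Y(H^2)}{\sqrt n}\Big\}+o_P(\sqrt n).$$

**Proof** *Step 1: the conditional covariances.* Fix $H,H'$ and write $Q=Q_k(H)$, $Q'=Q_k(H')$, $y=y_{k+1}$ and $A_k=\operatorname{tr}QQ'$. Because $Q_{k+1}(H)=Q-Qyy^tQ/y^tQy$,

$$A_{k+1}=A_k-\frac{y^tQQ'Qy}{y^tQy}-\frac{y^tQ'QQ'y}{y^tQ'y}+\frac{(y^tQQ'y)^2}{y^tQy\cdot y^tQ'y}.$$

The three fractions lie in $[0,1]$. Given the earlier columns, the quadratic forms in the numerators have mean $A_k$, and those in the denominators have mean $h_k$. Let $e_k$ be the sum of the absolute deviations of these five forms from their means. Distinguishing $e_k\le h_k/2$ and $e_k>h_k/2$, we get

$$A_{k+1}=J_k(A_k)+O(e_k/n),\qquad J_k(x)=x-2x/h_k+x^2/h_k^2 .$$

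The numbers $a_k=qh_k^2/(h-qk)$ satisfy $a_0=A_0$ and $a_{k+1}=J_k(a_k)+O(1/n)$. Both $A_k$ and $a_k$ lie in $[0,h_k]$, where $J_k$ is 1-Lipschitz. Therefore $|A_k-a_k|\le C+C\sum_je_j/n$.

By (2.3) and Hölder's inequality, the conditional mean of $\exp(e_k/(5\sqrt n))$ is at most $C$. There are at most $16^n$ pairs, so

$$E\max_{k,H,H'}|A_k-a_k|\le C\sqrt n. \tag{4.2}$$

*Step 2: replacement.* Let $\Gamma_0,\ldots,\Gamma_{p-1}$ be independent centered Gaussian fields, independent of $Z$, with covariances $2a_k/h_k^2=2q/(h-qk)$. For a pair $\pi=(H^1,H^2)$, let $D_k(\pi)$, $Q_k(\pi)$ and $\Gamma_k(\pi)$ be the sums over its two members. Let $a_k(\pi,\pi')$ be the corresponding sum of four terms. For a vector $V=(V_\pi)$ put

$$M(V)=\beta^{-1}\log\sum_\pi e^{\beta(V_\pi+g(\pi))},\qquad f(V)=1-\exp\big(-(M(V)-m_0)^2/n\big),$$

where $\beta=n^{3/5}$ and $m_0=E\max(g+\sum\Gamma_k)$. Then $M(V)$ is within $Cn^{2/5}$ of $\max(V+g)$. If $\mu_\pi=\partial_\pi M$ are the associated probability weights,

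$$|\partial_\pi\partial_{\pi'}f|\le C\beta n^{-1/2}\big(\mu_\pi\mu_{\pi'}+\mu_\pi1\{\pi=\pi'\}\big). \tag{4.3}$$

Fix $k$. Put $S=-\sum_{j<k}D_j+\sum_{j>k}\Gamma_j$ and $V_t=-\sqrt t\,D_k+\sqrt{1-t}\,\Gamma_k$. Condition on the first $k$ columns and on the $\Gamma_j$ with $j>k$. Gaussian integration by parts, in $y=y_{k+1}$ and in $\Gamma_k$, gives

$$\frac d{dt}Ef(S+V_t)=\frac1{h_k^2}\,E\sum_{\pi,\pi'}\partial_\pi\partial_{\pi'}f\cdot\big(y^tQ_k(\pi)Q_k(\pi')y-a_k(\pi,\pi')\big). \tag{4.4}$$

Let $X_{\pi\pi'}$ be the absolute deviation of this quadratic form from its conditional mean. Let $\nu$ be the weights belonging to $S$ alone, which do not depend on $y$. Then $\mu_\pi\le e^{2\beta\bar V}\nu_\pi$, where $\bar V=\max|V_t|$. Also $E\bar V\le C$, because $|D_k|\le C(1+|y|^2/n)$ and $\Gamma_k$ has variance at most $C/n$. By Jensen's inequality and (2.3), with $s=(\beta/n)^{1/2}$,

$$s\,E\sum\mu_\pi\mu_{\pi'}X_{\pi\pi'}\le4\beta E\bar V+\log E\sum\nu_\pi\nu_{\pi'}e^{sX_{\pi\pi'}}\le C\beta .$$

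The diagonal sum $\sum\mu_\pi X_{\pi\pi}$ is bounded in the same way. Combining this with (4.2) and (4.3), the unconditional mean of (4.4) is at most

$$C\beta n^{-1/2}\cdot n^{-2}\cdot(\beta n)^{1/2}=Cn^{-11/10}$$

in absolute value. Integrating over $t$ and summing over $k$,

$$\big|Ef(-\textstyle\sum D_k)-Ef(\sum\Gamma_k)\big|\le Cn^{-1/10}.$$

The field $\sum\Gamma_k$ has bounded variance, so $Ef(\sum\Gamma_k)\to0$ by concentration. Hence $\max(g-\sum D_k)=m_0+o_P(\sqrt n)$.

Finally, $\sum_k2q/(h-qk)\to-2\log(1-\gamma q)$ uniformly in $q$. By Chatterjee's bound, $\sum\Gamma_k$ may be replaced by $Y/\sqrt n$ in $m_0$, with an error $o(\sqrt n)$. Proposition 2.1 completes the proof. □

Restricting to $H^1=H^2$ gives the same statement for single subsets.

**Proposition 4.2** If $N=n$ and $\eta_n=o(\sqrt n)$, then $\log|\mathcal N(\eta_n)|=o_P(n)$.

**Proof** Put $g(H)=\sum_{i\in H}g_i$ as in the definition of $w$, and fix $0<\lambda<1$. Since $E(Y(H)-Y(H'))^2\ge c|H\triangle H'|$, the Sudakov–Fernique inequality gives

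$$E\max(Y+\lambda g)\le(1+C\lambda^2)E\max Y\le E\max Y+C\lambda^2n .$$

Apply Proposition 4.1 conditionally on the $g_i$, use concentration in the $g_i$, and compare with $\lambda=0$. This yields

$$\max(\lambda g/\sqrt n-F)\le-\min F+C\lambda^2\sqrt n+o_P(\sqrt n).$$

So the maximum of $g$ over $\mathcal N(\eta_n)$ is at most $C\lambda n+o_P(n)$. As $\lambda$ is arbitrary, concentration given $Z$ shows that $w(\eta_n)=o_P(n)$.

By Sudakov's minoration, for each $\delta>0$ the family $\mathcal N(\eta_n)$ is covered by $e^{o_P(n)}$ Hamming balls of radius $\delta n$. Each ball contains at most $(e/\delta)^{\delta n}$ sets. Now let $\delta\to0$. □

The next result shows that the two criteria of Rousseeuw (1985) merge in this regime.

**Proposition 4.3** Whp the following holds for all $H$. The smallest ellipsoid covering the rows of $Z_H$ has its center within $C/\sqrt n$ of $b(H)/h$. Twice its log-volume equals $G(H)+O(1)$, plus a number that does not depend on $H$.

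**Proof** The smallest covering ellipsoid is $\{z;\ (z-z_\omega)^tS_\omega^{-1}(z-z_\omega)\le p\}$. Here $z_\omega$ and $S_\omega$ are the mean and covariance matrix under probability weights $\omega_i$ that maximize $\det S_\omega$, and only boundary points receive positive weight (Titterington 1975). The weighted leverage of a boundary point is $\omega_i(p+1)$, so $\omega_i\le1/(p+1)$.

Put $\delta_i=h\omega_i-1$. Let the columns of $B$ be an orthonormal basis for the column space of $(\mathbf 1,Z_H)$, and put $P=BB^t$. The eigenvalues of $B^t\operatorname{diag}(\delta)B$ lie in $(-1,C]$, where $\log(1+x)\le x-cx^2$. As $\sum\delta_i=0$,

$$0\le\log\det(hS_\omega)-G(H)=\log\det(I+B^t\operatorname{diag}(\delta)B)\le|\delta|\,l(H)-c\,\delta^t(P\circ P)\delta . \tag{4.5}$$

Here $l(H)^2=\sum_i(P_{ii}-(p+1)/h)^2$, and $\circ$ is the entrywise product. We claim that whp $l(H)\le C$ and $P\circ P\ge cI$ for all $H$. Then (4.5) gives $|\delta|\le C$ and the assertion on the volume. It also gives $|z_\omega-b(H)/h|\le|\delta|\,\|Z\|/h\le C/\sqrt n$.

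For the first claim, $(hP_{ii}-1)/(h-1)$ has a beta distribution with parameters $p/2$ and $(h-1-p)/2$. So $El(H)^2\le C$, and the set $\mathcal B$ of matrices with $l(H)\le C$ and $W_H\ge cnI$ has probability at least $\frac12$. If $Z\in\mathcal B$ and another matrix $Z'$ has a projection $P'$ of the same rank, then

$$\|P-P'\|_F=\sqrt2\,\|(I-P')P\|_F\le C\|Z-Z'\|_F/\sqrt n .$$

By Gaussian isoperimetry, a standard normal matrix lies within $3\sqrt n$ of $\mathcal B$ except with probability $e^{-9n/2}$. This can be summed over $H$.

For the second claim, note that $P\ge Z_HZ_H^t/\|Z\|^2$. By Schur's product theorem and (2.1), it suffices to show that the $N\times N$ matrix $((u_i^tu_j)^2)$, where $u_i=z_i/|z_i|$, is whp at least $I/2$. This matrix equals $\mathbf 1\mathbf 1^t/p+(1-1/p)I+\Delta$, where $\Delta$ has zero diagonal and

$$\Delta_{ij}=\langle u_iu_i^t-I/p,\ u_ju_j^t-I/p\rangle .$$

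The covariance operator of $u_iu_i^t-I/p$ is $2/(p(p+2))$ times the identity on symmetric matrices of trace zero. In $E\operatorname{tr}\Delta^4$, a term with four distinct indices is therefore $O(p^{-6})$. Each of the other $O(n^3)$ terms is at most $E\Delta_{12}^4=O(p^{-4})$. Hence $E\operatorname{tr}\Delta^4=O(1/n)$, and $\|\Delta\|\to0$ in probability. □

Call an estimator $T$ with selected subset $\hat H$ *nearly optimal* if

$$G(\hat H)\le\min G+o_P(\sqrt n)\qquad\text{and}\qquad|T-b(\hat H)/h|=o_P(1).$$

The MCD has this property, and so does the MVE by Proposition 4.3. By (2.2), such an $\hat H$ lies whp in $\mathcal N(\eta_n)$ for some $\eta_n=o(\sqrt n)$.

**Theorem 4.4** Assume (1.1) with $\gamma>0$. Then both the MCD and the MVE satisfy (1.2), and $EL_n^2\to1$.

**Proof** Write $z_i=s_i\tilde z_i$ as before and condition on $\tilde Z$, which fixes $\mathcal N(\eta_n)$. For fixed $H$, $|b(H)|^2$ is a quadratic form in the signs. By (2.1), whp its matrix has trace $hp(1+o(1))$, norm at most $Cn$ and squared Frobenius norm at most $Cn^3$. By the Hanson–Wright inequality, the form deviates from its trace by more than $\delta n^2$ with probability at most $2e^{-c\delta^2n}$, for $0<\delta<1$. Proposition 4.2 allows a union bound, so

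$$\max_{H\in\mathcal N(\eta_n)}\big||b(H)|^2-hp\big|=o_P(n^2). \tag{4.6}$$

Thus $h|T|^2/p\to1$ in probability for every nearly optimal estimator, and Remark 1 gives (1.2).

Both estimators are weighted means with weights at most $1/(p+1)$. So $|T|^2\le\|Z\|^2/(p+1)$ is uniformly integrable, and $EL_n^2=hE|T|^2/p\to1$. □

## 5. CHAOS

The field $Y$ is the energy of a mean-field spin glass, and its maximum is described by the Parisi formula. Let $u$ be a step function equal to $u_j$ on $(r_{j-1},r_j]$, where

$$0=r_0<\cdots<r_k=1\qquad\text{and}\qquad0\le u_1\le\cdots\le u_k .$$

With $g$ standard normal, define $f_k(x)=|x|$ and

$$f_{j-1}(x)=\frac1{u_j}\log E\exp\Big(u_jf_j\big(x+g\sqrt{\zeta'(r_j)-\zeta'(r_{j-1})}\big)\Big), \tag{5.1}$$

read as a plain expectation if $u_j=0$. For real $\lambda$ put

$$\mathcal P(u,\lambda)=Ef_0\big(\lambda+g\sqrt{\zeta'(0)}\big)-\lambda(2a-1)-\frac12\int_0^1r\,u(r)\,\zeta''(r)\,dr,\qquad K=\inf_{u,\lambda}\mathcal P(u,\lambda).$$

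Inserting an extra point $r_j$ without changing $u$ does not change $\mathcal P$.

**Proposition 5.1** If $N=n$, then $E\max Y/n\to K$.

**Proof** Code $H$ by a vector $s\in\{-1,1\}^n$, so that $R=s^ts'/n$. Since $\zeta$ has positive Taylor coefficients, $Y$ extends to all sign vectors with covariance $n\zeta(R)$.

The Parisi formula (Talagrand 2006; for general mixtures Panchenko 2013, Chapter 3, and 2014) states the following. For $\beta>0$, the quantity

$$(\beta n)^{-1}E\log\sum_s\exp\beta\big(Y(s)+\lambda\textstyle\sum s_i\big)$$

converges to the infimum of $\mathcal P(u,\lambda)+\lambda(2a-1)$ over $u\le\beta$, computed with $f_k(x)=\beta^{-1}\log(2\cosh\beta x)$. The linear term of $\zeta$ acts as a Gaussian external field. Passing to the maximum over $s$ on one side, and to $f_k(x)=|x|$ on the other, costs at most $\beta^{-1}\log2$ each. Letting $\beta\to\infty$ (compare Auffinger and Chen 2017),

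$$\lim n^{-1}E\max_s\big(Y(s)+\lambda\textstyle\sum s_i\big)=\inf_u\mathcal P(u,\lambda)+\lambda(2a-1). \tag{5.2}$$

Let $e(n,h)$ be the expected maximum of $Y$ over the vectors with $h$ plus signs, so that $0\le e(n,h)\le Cn$. As $\zeta$ is convex, Slepian's inequality gives

$$e(n_1+n_2,h_1+h_2)\ge e(n_1,h_1)+e(n_2,h_2),$$

as in Guerra and Toninelli (2002). Split $(n,h)$ into copies of a fixed pair and a small remainder. This shows that $e(n,h)/n$ converges whenever $h/n\to x\in(0,1)$, and that the limit $e(x)$ is concave. Counting vectors shows that the limit is continuous and zero at the endpoints.

By concentration, (5.2) equals $\max_x\{e(x)+\lambda(2x-1)\}$. Legendre duality now gives $e(a)=K$. □

Let $\varphi_a$ be the standard normal density at its $a$-quantile. Differentiation shows that

$$\inf_\lambda\{E|\lambda+\sigma g|-\lambda(2a-1)\}=2\varphi_a\sigma. \tag{5.3}$$

Define $r_*$ and $\rho$ by

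$$2\varphi_a\sqrt{\zeta'(r_*)}=K,\qquad \rho=\frac{1-r_*}{4a}. \tag{5.4}$$

We shall need $r_*<1$. This is a form of the failure of replica symmetry at zero temperature (see Auffinger, Chen and Zeng 2020), and here it has a short proof.

**Proposition 5.2** For all $u$, $\lambda$ and $0\le r\le1$,

$$\frac12\int_0^ru\,\zeta''\ \ge\ 2\varphi_a\sqrt{\zeta'(r)}-\mathcal P(u,\lambda). \tag{5.5}$$

Moreover $0\le r_*<1$. If $\gamma\le\frac12$, then $\rho\ge c(a)\gamma$ with $c(a)>0$ depending only on $a$.

**Proof** We may assume $r=r_j$. The recursion (5.1) is monotone, and can be solved exactly for the functions $\pm x$. Therefore $f_j(x)\ge|x|+\frac12\int_r^1u\zeta''$. Apply Jensen's inequality in the remaining steps, and use (5.3). This gives (5.5), and the case $r=0$ shows that $r_*\ge0$.

Next let $0<x<1$. Take $u=0$ on $[0,1-x]$ and $u=\beta$ on $(1-x,1]$, and put $\delta=\zeta'(1)-\zeta'(1-x)$. Then

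$$\beta^{-1}\log Ee^{\beta|y+g\sqrt\delta|}\le\beta^{-1}\log(2\cosh\beta y)+\beta\delta/2\le|y|+\beta^{-1}e^{-2\beta|y|}+\beta\delta/2 .$$

The middle term on the right has integral $\beta^{-2}$. We average over a normal $y$ with variance $\zeta'(1-x)$, whose density is at most $\zeta'(0)^{-1/2}$. By (5.3),

$$K\le2\varphi_a\sqrt{\zeta'(1-x)}+\beta^{-2}\zeta'(0)^{-1/2}+\beta\zeta''(1)x^2/4 .$$

For $\beta=(\zeta'(0)^{1/2}\zeta''(1)x^2)^{-1/3}$, the last two terms add up to at most

$$2\zeta'(0)^{-1/6}\zeta''(1)^{2/3}x^{4/3}.$$

On the other hand,

$$2\varphi_a\Big(\sqrt{\zeta'(1-x/2)}-\sqrt{\zeta'(1-x)}\Big)\ge\frac{\varphi_a\,\zeta''(0)\,x}{2\sqrt{\zeta'(1)}}.$$

For small $x$ the second quantity exceeds the first, and then $r_*\le1-x/2$. If $\gamma\le\frac12$, then $\zeta'$ is of order $\gamma$ and $\zeta''$ of order $\gamma^2$ on $[0,1]$. In that case a small multiple of $\gamma$ will do for $x$. □

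Now consider two samples of size $n$ with $n-m$ observations in common. Their index sets $I_1$ and $I_2$ lie in $\{1,\ldots,n+m\}$. For $H^1\subset I_1$ and $H^2\subset I_2$, put

$$j_1=|H^1\setminus I_2|,\qquad j_2=|H^2\setminus I_1|,\qquad \tau=(2j_1+2j_2-m)/n .$$

If $s^\ell\in\{-1,1\}^{I_\ell}$ is the sign vector of $H^\ell$, then

$$\sum_{i\in I_1\cap I_2}s_i^1s_i^2=n\big(R(H^1,H^2)+\tau\big). \tag{5.6}$$

The next bound uses the interpolation of Guerra (2003), with the halved exponents of Talagrand (2006). Chen (2013) and Chen, Handschy and Lerman (2018) used such bounds to prove chaos when all couplings of a spin glass are slightly perturbed (see also Chatterjee 2014). In our case observations are replaced, and the strict gain comes from the shift $\tau$ in (5.6).

**Proposition 5.3** Consider the class of all pairs with given $j_1$, $j_2$ and $R(H^1,H^2)=r$. Suppose it is nonempty, $\tau\ge0$ and $r\ge0$. Then for all $u$ and $\lambda$, the maximum over this class satisfies

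$$\frac1nE\max\{Y(H^1)+Y(H^2)\}\le2\mathcal P(u,\lambda)-\frac\tau2\int_0^ru\,\zeta''+4|\lambda|\,|h/n-a| .$$

**Proof** We may assume that $r$ is one of the $r_j$, and by continuity that $0<u_1<\cdots<u_k$. Put $\hat u_j=u_j/2$ if $r_j\le r$, and $\hat u_j=u_j$ otherwise.

For $\beta>u_k$, let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle cascade with parameters $\hat u_j/\beta$. These are random probability weights on the leaves of a tree of depth $k$, with the following property (Panchenko 2013, Theorem 2.9). Attach independent variables to the vertices, identically distributed on each level. Let $X_\alpha$ be a fixed function of the variables on the path to $\alpha$, with finite exponential moments. Then $\beta^{-1}E\log\sum v_\alpha e^{\beta X_\alpha}$ is obtained by applying the operation $\hat u_j^{-1}\log E\exp(\hat u_j\,\cdot)$ to the levels $j=k,\ldots,1$ in turn, and then averaging over the root.

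Let $j$ denote the depth of the last common vertex of two leaves $\alpha,\alpha'$. Put $r_j^{11}=r_j^{22}=r_j$ and $r_j^{12}=r_j^{21}=\min(r_j,r)$, and let $\Theta(x)=x\zeta'(x)-\zeta(x)$. By summing independent Gaussian increments along paths, construct independent fields $(g_i^1,g_i^2)$, for $i\le n+m$, and $V$, with

$$Eg_i^\ell(\alpha)g_i^{\ell'}(\alpha')=\zeta'(r_j^{\ell\ell'}),\qquad EV(\alpha)V(\alpha')=n\sum_{\ell,\ell'}\Theta(r_j^{\ell\ell'})+2n\tau\zeta'(r_j^{12}).$$

The increments of $g_i^1$ and $g_i^2$ coincide up to level $r$ and are independent afterwards. We compare the two fields

$$A=Y(H^1)+Y(H^2)+V(\alpha),\qquad B=\sum_{\ell=1,2}\ \sum_{i\in I_\ell}g_i^\ell(\alpha)s_i^\ell .$$

Take two points $(H^1,H^2,\alpha)$ and $(\tilde H^1,\tilde H^2,\alpha')$, and write $R^{\ell\ell'}=R(H^\ell,\tilde H^{\ell'})$. By (5.6), the covariance of $A$ minus that of $B$ equals

$$n\sum_{\ell,\ell'}\Big\{\zeta(R^{\ell\ell'})-\zeta(r_j^{\ell\ell'})-\zeta'(r_j^{\ell\ell'})\big(R^{\ell\ell'}-r_j^{\ell\ell'}\big)\Big\}.$$

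This is nonnegative by convexity, and it vanishes when the two points coincide. Gaussian interpolation therefore gives

$$\beta^{-1}E\log\sum v_\alpha e^{\beta A}\le\beta^{-1}E\log\sum v_\alpha e^{\beta B}, \tag{5.7}$$

with sums over $\alpha$ and over the pairs in the class.

The left side factorizes. By the cascade formula it is at least

$$E\max\{Y(H^1)+Y(H^2)\}+n\int_0^1x\,u(x)\zeta''(x)\,dx+\frac{n\tau}2\int_0^ru\,\zeta'' .$$

On the right side there are at most $4^n$ pairs, and

$$B\le\sum_\ell\sum_{i\in I_\ell}|\lambda+g_i^\ell(\alpha)|-2\lambda(2h-n).$$

The cascade recursion treats the indices $i$ separately. Write $\bar f=Ef_0(\lambda+g\sqrt{\zeta'(0)})$.

An index in $I_1\cap I_2$ contributes exactly $2\bar f$. Indeed, above level $r$ its two terms evolve independently according to (5.1). Below that level they coincide, and their sum is used with the exponent $u_j/2$.

Each of the other $2m$ indices contributes at most $\bar f$, because $\hat u_j\le u_j$. So the right side of (5.7) is at most

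$$2n\bar f-2\lambda(2h-n)+n\beta^{-1}\log4 .$$

Letting $\beta\to\infty$ proves the result. □

**Theorem 5.4** Assume (1.1) with $\gamma>0$, and let $\rho>0$ be given by (5.4). Let $m/n\to t$, where $0<t<1$ is arbitrary. Form a second sample by replacing a nonrandom set of $m$ observations by independent ones from $N(\theta,\Sigma)$. Let $T,T'$ be the MCD or MVE estimates at the two samples, and $\hat H,\hat H'$ their selected subsets. Then

$$\frac{|\hat H\setminus\hat H'|}h\ge\rho-o_P(1)\qquad\text{and}\qquad\frac{|T-T'|_\Sigma^2}{|T-\theta|_\Sigma^2}\ge2\rho-o_P(1).$$

The same holds for any nearly optimal estimators.

**Proof** Choose $\eta_n=o(\sqrt n)$ such that whp $\hat H\in\mathcal N$ and $\hat H'\in\mathcal N'$, the families $\mathcal N(\eta_n)$ of the two samples. By Propositions 4.1 and 5.1,

$$2\Lambda-F(\hat H)-F(\hat H')=2K\sqrt n+o_P(\sqrt n). \tag{5.8}$$

We first bound $\tau$. The rows are exchangeable, so in studying $\mathcal N$ we may take the replaced set to be uniformly random and independent of the first sample. A fixed $H$ then contains fewer than $3m/8$ replaced indices with probability at most $e^{-m/50}$ for large $n$. This follows from Hoeffding's bound for sampling without replacement, since $a\ge\frac12$. By Proposition 4.2, whp no member of $\mathcal N$ does so. The same argument applies to $\mathcal N'$. Hence whp the pair $(\hat H,\hat H')$ has $\tau\ge m/(2n)\ge t/3$.

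Fix $r\in(r_*,1)$ and put $\delta=2\varphi_a\sqrt{\zeta'(r)}-K>0$. Choose $u$ and $\lambda$ with $\mathcal P(u,\lambda)\le K+\varepsilon$, where $\varepsilon<\delta$. By Proposition 5.3 and (5.5), every class with $R\ge r$ and $\tau\ge t/3$ satisfies

$$\frac1nE\max\{Y(H^1)+Y(H^2)\}\le2K+2\varepsilon-\frac t3(\delta-\varepsilon)+o(1),$$

uniformly in the class. For small $\varepsilon$ the limit of the right side is less than $2K$. There are $O(n^3)$ classes, so by concentration the same bound holds for their union.

Apply Proposition 4.1 with $g=0$ on this union and $g=-\infty$ elsewhere. Comparison with (5.8) shows that whp $R(\hat H,\hat H')<r$. Since $|\hat H\setminus\hat H'|=n(1-R)/4$, letting $r$ decrease to $r_*$ proves the first assertion.

For the second, repeat the proof of (4.6) for $b(H)-b(H')$. The families $\mathcal N$ and $\mathcal N'$ do not depend on the signs of the rows, and they form $e^{o_P(n)}$ pairs. Therefore, uniformly over these pairs,

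$$|b(H)-b(H')|^2=p\,|H\triangle H'|+o_P(n^2).$$

Hence

$$h|T-T'|^2/p=2|\hat H\setminus\hat H'|/h+o_P(1),$$

while $h|T|^2/p\to1$ in probability. □

Because $\rho$ does not depend on $t$, the conclusion also holds when $m/n$ tends to zero slowly enough. The theorem rules out the usual expansions of these estimators.

**Corollary 5.5** Assume (1.1) with $\gamma>0$, and let $L_n$ in (1.2) belong to the MCD or the MVE.

(a) There are no functions $\psi_n$, with $E\psi_n(x_1)=0$ and $nE\psi_n(x_1)^2$ bounded, such that $L_n=\sum_i\psi_n(x_i)+o_P(1)$.

(b) Fix $k$. If $S_n$ is any sum of square integrable functions, each depending on at most $k$ observations, then $\liminf E(L_n-S_n)^2\ge\rho$.

(c) Let $L_n^{(i)}$ be the value of $L_n$ after $x_i$ is replaced by an independent copy. Then $\sum_iE(L_n-L_n^{(i)})^2\to\infty$, although $EL_n^2\to1$.

**Proof** Let $L_n'$ belong to the second sample in Theorem 5.4. By Remark 1, $L_n-L_n'$ is the product of two independent factors. One is asymptotically standard normal, and the other is at least $\sqrt{2\rho}-o_P(1)$.

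Under the expansion in (a), $L_n-L_n'$ would be $o_P(1)$ plus a variable whose variance is at most a fixed multiple of $t$. This is impossible for small $t$.

For (b), let $V_j$ be the total variance of the terms of order $j$ in the Hoeffding decomposition of $L_n$. Then $E(L_n-L_n')^2$ is twice the total variance of the terms that involve a replaced observation. The theorem holds for every choice of the replaced set, so we may average over all sets of size $m$. A term of order $j$ is affected with probability at most $jm/n$. Hence

$$\rho\le kt+\sum_{j>k}V_j+o(1).$$

Now let $t\to0$, and note that $E(L_n-S_n)^2\ge\sum_{j>k}V_j$.

The sum in (c) equals $2\sum_jjV_j$, which is at least $2k\sum_{j>k}V_j$ for every $k$. □

**Remark 2** The MCD is almost surely unique, and hence permutation invariant. Half the sum in (c) is then the expected jackknife estimate of the variance of $L_n$, based on $n+1$ observations (Efron and Stein 1981). So for $\gamma>0$, the expected jackknife variance of the MCD exceeds the true variance by a factor that tends to infinity.

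**Remark 3** The chaotic part of the variance can be removed by subsample averaging (compare Bühlmann and Yu 2002). Suppose there are $n+m$ observations with $m/n\to t\in(0,1)$. Average the MCD or the MVE over all subsamples of size $n$. Two random subsamples differ in a fraction $t/(1+t)+o_P(1)$ of their members. By Theorems 4.4 and 5.4, their values of $L_n$ have covariance at most $1-\rho+o(1)$. Relative to the mean of all observations, the average therefore has asymptotic efficiency at least

$$\frac a{(1+t)(1-\rho)} .$$

It withstands as many outliers as all the subsample estimates do. Thus an arbitrarily small loss in breakdown point raises the efficiency by a fixed factor.

**Remark 4** The constant $\rho$ is a lower bound. We have not determined the exact chaotic share of the variance, nor the smallest $m$ for which the conclusion of Theorem 5.4 holds.
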